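# FMT\* Is Not Asymptotically Optimal for Impulsive Spacecraft Planning under Clohessy-Wiltshire-Hill Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the Fast Marching Tree algorithm (FMT\*), run with two-impulse steering and the 2-norm propellant cost under Clohessy-Wiltshire-Hill (CWH) dynamics, is not asymptotically optimal. This disproves the main theorem of Starek, Schmerling, Maher, Barbee, and Pavone (2016). The examples have a single convex obstacle and admit trajectories with positive clearance and arbitrarily small cost. Yet for all large sample counts $n$, FMT\* either fails or returns a cost above a fixed constant. For cost thresholds below a problem-dependent constant, this is proved: (i) for the Halton sequence in the planar case, with thresholds of at least $n^{-1/24}$; (ii) with high probability for uniform or jittered samples, with thresholds of at least $n^{-1/10}\log n$ (planar) or $n^{-7/128}\log n$ (non-planar); and (iii) for every positive threshold, on a suitably chosen low-dispersion sample set. Hence no choice of vanishing threshold restores the theorem, even up to a constant factor in cost.

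## I. Introduction

Sampling-based planners are attractive for spacecraft proximity operations because they handle non-convex constraints and come with convergence guarantees. Starek et al. [1] adapted FMT\* [2] to impulsive CWH dynamics. Their main theorem ("Asymptotic Performance of FMT\*") concerns $n$ samples of dispersion $O(n^{-1/d})$ in a $d$-dimensional state space, with a cost threshold satisfying $r=\omega(n^{-1/(3d)})$ and $r=o(1)$. It asserts that the limiting cost returned by FMT\* is at most that of any feasible trajectory with positive clearance from the obstacles.

FMT\* is *lazy*: when it tries to connect a sample, it collision-checks only the cheapest candidate parent. Janson et al. [2] observed that a blocked candidate can therefore hide a usable one, and proved that this does not affect asymptotic optimality for Euclidean path length. Extensions cover linear systems with drift under a cost that charges for time [3], as well as deterministic sampling [4]. In those settings neighborhoods shrink to points. Gaps have since been found in the analyses of other planners, namely RRT\* [5] and sparse forward-propagation methods [6]. We know of no published counterexample to the theorem of [1].

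The objective of this paper is to show that the theorem is false, and that tuning the threshold cannot repair it. Under a propellant cost, coasting is free, so every neighborhood contains a long coasting arc. A sample just behind an obstacle therefore has neighbors in front of it. We arrange that, throughout the relevant part of the search, one of these offers an almost free connection. FMT\* can then accept only extremely cheap edges behind the obstacle, and the samples are too sparse to assemble the required burn from such edges. In the planar case the argument applies to the Halton sequence, which is the sampler used in [1].

Section II fixes the model and the algorithm, and Section III describes the scenario. Section IV proves the lower bound, stated with its exact threshold ranges as Theorem 2. Supporting estimates are proved in the Appendix.

## II. Problem Formulation

### A. System Dynamics and Cost Functional

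Let $m=2$ (planar case) or $m=3$ (non-planar case), and let $d=2m$. A state is $x=(p,v)\in\mathbb R^m\times\mathbb R^m$, with axes $e_1$ (radial), $e_2$ (in-track), and $e_3$ (out-of-plane). With the mean motion scaled to 1, coasting obeys
$$\ddot p_1=3p_1+2\dot p_2,\qquad \ddot p_2=-2\dot p_1,\qquad \ddot p_3=-p_3, \tag{1}$$
which we write as $\dot x=Ax$. An impulse $w$ adds $Bw=(0,w)$ to the state. The cost of a trajectory is the sum of the Euclidean norms of its impulses.

A trajectory is *collision-free* if it stays in $\mathcal X_{\rm free}=\mathcal X\setminus\mathcal X_{\rm obs}$, where $\mathcal X$ is the state space and $\mathcal X_{\rm obs}$ the obstacle region. We impose no plume, burn-magnitude, or plan-duration constraints, and the set of failure times to be certified is empty. The formulation of [1] permits these choices, and its optimality proof uses none of those constraints.

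### B. The Steering Problem

Fix $T_{\max}\in(0,2\pi)$. As in [1], the steering cost is
$$J(x,x')=\min\{|w_1|+|w_2| : x'=e^{AT}(x+Bw_1)+Bw_2,\ 0\le T\le T_{\max}\}. \tag{2}$$
An *edge* is a minimizing trajectory.

For $T$ below an absolute constant $T_0$, the position and velocity blocks of $e^{AT}B$ are $TI+O(T^2)$ and $I+O(T)$. Put $\zeta=(\zeta_p,\zeta_v)=x'-e^{AT}x$. The transfer of duration $T\in(0,T_0]$ is then unique, with
$$w_1=\zeta_p/T+O(|\zeta_p|),\qquad w_2=\zeta_v-\zeta_p/T+O(|\zeta_p|). \tag{3}$$
In particular, if also $T\le T_{\max}$, and $x$ and $\bar v=(p'-p)/T$ are bounded, then
$$J(x,x')\le|\bar v-v|+|v'-\bar v|+O(T). \tag{4}$$
We take $T_0$ small enough that $\|e^{At}\|\le2$ for $|t|\le T_0$. For a trajectory of cost $J$ and for $t\le T_0$, the deviation $\delta=x(t)-e^{At}x(0)$ then satisfies
$$|\delta|\le 2J,\qquad |\delta_p|\le 2tJ. \tag{5}$$

### C. Algorithm

Let $r$ be the cost threshold ($\bar J$ in [1]), and let $c(y)$ denote cost-to-come in the tree. Initially $x_{\rm init}$ is *open* and all samples are *unvisited*. Each iteration of FMT\* proceeds as follows.

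1. Take an open vertex $z$ of least cost. Report failure if there is none. Return its tree path if $z\in\mathcal X_{\rm goal}$.
2. *Attempt* every unvisited $x$ with $J(z,x)<r$. That is, among the open $y$ with $J(y,x)<r$, select one minimizing $c(y)+J(y,x)$, and connect $x$ to it if that edge is collision-free.
3. Make the newly connected vertices open, and make $z$ *closed*.

This is the parent rule of [2], and the one used in the proof in [1]. Ties may be broken arbitrarily. Our arguments apply whether a sample whose attempt fails is kept for later attempts or discarded. We write $J_n$ for the returned cost, with $J_n=\infty$ on failure.

Call $c(z)$ the *level* of the iteration. Two facts follow directly from the description.

**(F1)** Levels never decrease. Closed vertices cost at most the current level, and open vertices cost at least the current level.

**(F2)** The selected parent satisfies $c(y)+J(y,x)<c(z)+r$, because $z$ is a candidate. It therefore minimizes $c(y)+J(y,x)$ over *all* open vertices.

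### D. Sample Sets

The state space will be a cube. We place $n$ points in it and discard those in $\mathcal X_{\rm obs}$. Any finite set of extra samples may be added inside $\mathcal X_{\rm goal}$. Two families are considered.

- *Halton samples* ($d=4$) are the first $n$ points of the Halton sequence [7] in bases $2,3,5,7$, scaled to $\mathcal X$.
- *Independent samples* are $n$ independent random points whose laws average to the uniform law on $\mathcal X$. This includes i.i.d. uniform points. It also includes *jittered* samples, which have one uniform point in each of $n$ equal-volume pieces of diameter $O(n^{-1/d})$.

The *dispersion* is the supremum, over $\mathcal X_{\rm free}$, of the distance to the nearest sample. In the scenario below, every free state lies within $O(h)$ of a free cube of side $h$, for all small $h$. Halton and jittered samples therefore have dispersion $O(n^{-1/d})$ there.

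## III. The Planning Scenario

Constants in $O(\cdot)$ depend only on $T_{\max}$. Fix $L>0$ sufficiently small in terms of $T_{\max}$, with $11L\le\min(T_0,T_{\max})$. For $0<\epsilon\le L^3$, set
$$\alpha=L\epsilon^3/20,\qquad \rho=L\alpha/4 .$$
A last parameter $\ell\in(0,L\rho]$ will be chosen in Theorem 2. Constants in $O_\epsilon(\cdot)$ may depend on $L$ and $\epsilon$, but never on $\ell$, $r$, or the samples. We write $\mathcal B(x,R)$ for a closed Euclidean ball.

Let $o=(0,e_1)$, and let $\gamma(t)=e^{A(t-L)}o$ be the coasting arc through $o$. Its position is $\sin(t-L)\,e_1+2(\cos(t-L)-1)\,e_2$.

**Definition 1 (Planning Problem).** The problem $\mathcal P(\epsilon,\ell)$ consists of:

- the state space $\mathcal X=\{x:\|x-o\|_\infty\le4L\}$;
- the obstacle region of all states with position in the cone
$$K=\{p: -\epsilon^2\le p_1\le0,\ |p_\perp|\le\epsilon|p_1|\},\qquad p_\perp=p-p_1e_1;$$
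- the initial state $x_{\rm init}=\gamma(0)-(\alpha e_2,0)$;
- the goal state $x_{\rm goal}=(\ell e_1,e_1)$, and any goal region with $x_{\rm goal}\in\mathcal X_{\rm goal}\subseteq\mathcal B(x_{\rm goal},\epsilon\ell/4)$.

The obstacle is a nadir-pointing cone, like the antenna lobe in [1]. The chaser approaches from below and must end just above its apex. In-track translation preserves (1), so the coasting arc from $x_{\rm init}$ is $\gamma(t)-(\alpha e_2,0)$.

We call $W=\mathcal B(o,\rho)$ the *shadow*. A *walk* is a concatenation of edges between states of $\mathcal X$, each of cost at most $L$. It need not be collision-free.

**Lemma 1 (Radial Progress).** Along every walk, $|x-o|=O(L)$ and $0.9\le v_1\le1.1$. Hence $p_1$ increases with time, and the walk lasts at most $10L$.

**Lemma 2 (Scenario Geometry).**

(a) A walk from $x_{\rm init}$ that costs at most $3L^2$ and ends in $\{p_1\le-L/4\}$ is collision-free.

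(b) A collision-free walk from $x_{\rm init}$ to $W$ costs at least $\epsilon^3$.

(c) Some three-impulse trajectory from $x_{\rm init}$ to $x_{\rm goal}$ costs $O(\epsilon)$ and keeps a positive distance from $\mathcal X_{\rm obs}$ and $\partial\mathcal X$.

(d) Suppose a collision-free walk from $x_{\rm init}$ to $\mathcal X_{\rm goal}$ has edges of cost at most $\rho/8$. Then it ends with a run of edges of total duration at most $2\ell$ and total cost at least $\rho/4$, all of whose vertices lie in $W$.

Both lemmas are proved in the Appendix.

## IV. Theoretical Characterization

The proof has three steps. We first show that FMT\* computes very accurate costs upstream of the obstacle. We then show that this accuracy forces it to use only tiny edges in the shadow. Finally, we show that tiny edges cannot supply the burn required by Lemma 2(d).

### A. Costs Upstream of the Obstacle

Set $t_1=\alpha/L^2$ and
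$$U=\bigcup_{t_1\le t\le L/2}\mathcal B(\gamma(t),L\alpha).$$
For $b\in U$, let $V(b)$ be the least cost of a two-impulse transfer from $x_{\rm init}$ to $b$ with duration in $(0,10L]$. Such a transfer is a sidestep of length about $\alpha$, which costs more the sooner it must be completed.

**Lemma 3 (Upstream Cost).** The minimum defining $V$ is attained, and $V$ is Lipschitz on $U$ with a constant $\Lambda_0=O_\epsilon(1)$. Every walk from $x_{\rm init}$ to $b\in U$ costs at least $V(b)$. If $b\in\mathcal B(\gamma(t),L\alpha)$ with $t_1\le t\le L/2$, then
$$V(b)=(2+O(L))\,\alpha/t .$$
Moreover, every minimizing transfer lasts at least $t_1/2$, and both $w_1$ and $-w_2$ have the form $(\alpha/t)(e_2+O(\sqrt L))$.

The two impulses exceed the threshold, so they must be split into many small edges, as in the waypoint construction of [1]. We need a finer construction that controls the steering cost between *every* pair of waypoints. Let $\theta>0$ be an accuracy parameter, and let $\Lambda_1\ge1$ be the constant supplied by Lemma 4.

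**Definition 2 (Certified Sample).** A sample $b\in U$ is *certified* if there are vertices $y_0=x_{\rm init},y_1,\dots,y_N=b$ in $\{p_1\le-L/4\}$, and numbers $0=a_0\le\dots\le a_N\le V(b)+\Lambda_1\theta$, such that
$$J(y_{j-1},y_j)<r\quad\text{and}\quad J(y_i,y_j)\le a_j-a_i\qquad(0\le i<j\le N).$$

**Lemma 4 (Existence of Certificates).** There are a constant $\Lambda_1=O_\epsilon(1)$ and an absolute constant $\eta>0$ such that the following holds whenever $\Lambda_1\theta\le r\le\rho$. To each $b\in U$ one can assign at most $1/r$ *cells* in $\mathcal X\cap\{p_1\le-L/4\}$, chosen independently of the sample set, so that:

(a) if $b$ is a sample and each of its cells contains a sample, then $b$ is certified;

(b) each cell has volume at least $\eta\,\theta^{2m-3/2}r^{3m-1}$;

(c) if $m=2$, each cell contains an axis-parallel box of volume $\eta\,\theta^3r^6$.

Lemmas 3 and 4 are proved in the Appendix. The next argument adapts the waypoint induction of [1, 3], and needs no triangle inequality for $J$.

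**Lemma 5 (FMT\* Follows a Certificate).** Let $\Lambda_1\theta\le r\le\rho$, and let $y_0,\dots,y_N$ certify $b$. At the start of any iteration, the first $y_i$ that is not closed, if there is one, is open and satisfies $c(y_i)\le a_i$.

*Proof.* We also show, by induction over iterations, that each $y_j$ is connected at its first attempt, with $c(y_j)\le a_j$.

Assume this for all earlier iterations, and let $y_i$ be the first vertex that is not closed. If $i=0$, it is open with cost 0. Otherwise $y_{i-1}$ has been expanded, so $y_i$ has been attempted. It is therefore open with $c(y_i)\le a_i$.

Suppose $y_j$ is now attempted for the first time. Then $j>i$, and by (F2) its selected parent $y$ satisfies
$$c(y)+J(y,y_j)\le c(y_i)+J(y_i,y_j)\le a_j .$$
By Lemma 3, $a_j\le(2+O(L))L^2+\rho\le3L^2$. Lemma 2(a), applied to the tree path to $y$ followed by this edge, shows that the collision check succeeds. ∎

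### B. Connections in the Shadow

**Theorem 1 (Only Small Edges Enter the Shadow).** There are $\Lambda,r_0>0$, depending only on $T_{\max}$, $L$, and $\epsilon$, with the following property. Let $0<r\le r_0$ and $\theta>0$. Suppose that either $r<\Lambda_1\theta$, or every ball of radius $\theta$ contained in $U$ contains a certified sample. Then every tree edge ending at a vertex $x\in W$ with $c(x)\le L^2$ costs at most $\Lambda\theta$.

*Proof.* Choose $r_0\le\rho/8$ with $(3\Lambda_0+\Lambda_1)r_0\le L^2/2$. Taking $\Lambda\ge\Lambda_1$ settles the case $r<\Lambda_1\theta$, so assume $\Lambda_1\theta\le r$.

Consider the iteration in which $x$ is connected, and let $c_z$ be its level. By (F1) and (F2), $c_z\le c(x)<c_z+r$. Lemma 2(b) then gives
$$\epsilon^3/2\le c_z\le L^2 .$$

Follow the coasting arc backward from $x$, setting $\beta(t)=e^{A(t-L)}x$ for $t_1\le t\le L/2$. Since $|\beta(t)-\gamma(t)|\le2\rho=L\alpha/2$, each ball $\mathcal B(\beta(t),\theta)$ lies in $U$. By Lemma 3,
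$$V(\beta(t_1))\ge\tfrac32L^2,\qquad V(\beta(L/2))\le5\alpha/L=\epsilon^3/4 .$$
By continuity, $V(\beta(t))=c_z+2\Lambda_0\theta$ for some $t$. A certified sample $b\in\mathcal B(\beta(t),\theta)$ then satisfies
$$c_z<V(b)\le c_z+3\Lambda_0\theta .$$

Any tree path to $b$ costs at least $V(b)$, so $b$ is not closed, by (F1). Lemma 5 provides an open vertex $y_i$ of its certificate with
$$c_z\le c(y_i)\le a_i\le a_N\le c_z+(3\Lambda_0+\Lambda_1)\theta. \tag{6}$$
Thus $J(y_i,b)\le a_N-a_i\le(3\Lambda_0+\Lambda_1)\theta\le L$.

By Lemma 1 and (5), $b=e^{AT}y_i+O_\epsilon(\theta)$ for some $T\in[0,10L]$. Consequently
$$x=e^{A(T+L-t)}y_i+O_\epsilon(\theta),\qquad L/2\le T+L-t\le11L,$$
and (3) gives $J(y_i,x)=O_\epsilon(\theta)$. This edge may well cross the obstacle, but parent selection ignores that.

Let $y$ be the parent to which $x$ is actually connected. By (F1), (F2), and (6),
$$c_z+J(y,x)\le c(y)+J(y,x)\le c(y_i)+J(y_i,x)\le c_z+O_\epsilon(\theta).$$
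Hence $J(y,x)=O_\epsilon(\theta)$. ∎

### C. Burns Assembled from Small Edges

**Definition 3 ($\kappa$-Burn).** A *$\kappa$-burn* is a walk through distinct samples whose edges each cost at most $\kappa$, whose total duration is at most $2\ell$, and whose total cost is at least $\rho/8$.

**Lemma 6 (Absence of $\kappa$-Burns).** For every $\epsilon$ as above and every $M>0$, there is $\ell_0>0$ such that the following hold for $\ell\le\ell_0$ and all large $n$.

(a) The $n$ Halton points contain no $\kappa$-burn with $\kappa=Mn^{-1/4}$.

(b) With probability at least $1-n^{-2}$, $n$ independent samples contain no $\kappa$-burn with $\kappa=Mn^{-1/(3m-1)}$.

The proof is given in the Appendix.

### D. Asymptotic Performance

**Theorem 2 (FMT\* Has No Finite Approximation Ratio).** Fix $d\in\{4,6\}$ and $T_{\max}\in(0,2\pi)$. There are $L,C>0$ such that, for every $\epsilon\in(0,L^3]$, one can choose $\ell,r_0>0$ with the following properties. The problem $\mathcal P(\epsilon,\ell)$ has a feasible trajectory with positive clearance and cost at most $C\epsilon$. Nevertheless, for all sufficiently large $n$,
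$$J_n>L^2$$
holds in each of these cases:

1. for $d=4$, Halton samples, and every $r\in[n^{-1/24},r_0]$;
2. with probability at least $1-2n^{-2}$ for independent samples and any given $r\le r_0$, provided $r\ge n^{-1/10}\log n$ if $d=4$, and $r\ge n^{-7/128}\log n$ if $d=6$;
3. for every $r\in(0,r_0]$, on some set of $n$ samples, depending on $r$, with dispersion $O(n^{-1/d})$ uniformly in $r$.

*Proof.* The cheap trajectory is given by Lemma 2(c). Take $r_0$ and $\Lambda$ from Theorem 1.

Suppose the hypothesis of Theorem 1 holds and $J_n\le L^2$. Stop the returned path at its first vertex in $\mathcal X_{\rm goal}$, and take the final run given by Lemma 2(d). By Theorem 1, each edge of this run costs at most $\Lambda\theta$. Delete the last edge, which costs less than $\rho/8$. What remains is a $\Lambda\theta$-burn with all vertices in $W\setminus\mathcal X_{\rm goal}$.

It therefore suffices, in each case, to find $\theta$ for which Theorem 1 applies and no such burn exists. Since $\Lambda$ does not depend on $\ell$, we may choose $\ell$ last, small enough for each use of Lemma 6 below.

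*Case 1.* Let $\theta=C_2n^{-1/4}$, where $C_2$ is a large constant. For large $n$ we have $\Lambda_1\theta\le r$. By Lemma 4(c), every cell contains an axis-parallel box of volume at least $\eta C_2^3/n$. Every ball of radius $\theta$ contains one of volume $C_2^4/n$.

By property (H) in the Appendix, all these boxes contain Halton points once $C_2$ is large. So every sample in $U$ is certified, and Theorem 1 applies. Lemma 6(a), with $M=\Lambda C_2$, excludes the burn.

*Case 2.* Let $\theta=n^{-1/(3m-1)}$, so that again $\Lambda_1\theta\le r$ for large $n$. The factor $\theta^{2m-3/2}$ equals $n^{-1/2}$ for $m=2$ and $n^{-9/16}$ for $m=3$. By Lemma 4(b) and the assumption on $r$, every cell has volume at least $\eta(\log n)^5/n$.

Condition on the location $b\in U$ of one sample. A given cell $Q$ of $b$ misses all the other samples with probability at most
$$\exp\bigl(1-n\,\mathrm{vol}(Q)/\mathrm{vol}(\mathcal X)\bigr)\le\exp\bigl(1-\eta(\log n)^5\bigr).$$
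There are at most $n/r\le n^2$ cells to consider.

Likewise, every ball of radius $\theta$ in $U$ contains a cube from a fixed grid of side $\theta/d$. There are $O(n)$ such cubes, each empty with probability at most $\exp(-d^{-d}n^{1/5})$. By a union bound, Theorem 1 applies with probability at least $1-n^{-2}$. Lemma 6(b), with $M=\Lambda$, completes this case.

*Case 3.* Let $n'=\lfloor n/C_3\rfloor$, where $C_3$ is a large constant, and let $\theta=(n')^{-1/(3m-1)}$. By Lemma 6(b), some jittered set of $n'$ points has no $\Lambda\theta$-burn. Start with that set.

If $r\ge\Lambda_1\theta$, add the points of a grid of spacing $\theta/d$ that lie in $U$, together with one point from each of their cells. This adds $O(\theta^{-d-1})=O(n')$ points, because $2m+1\le3m-1$. For large $C_3$ the total is at most $n$, and we bring it to exactly $n$ with further points of $U$.

The resulting set has dispersion $O(n^{-1/d})$ and satisfies the hypothesis of Theorem 1. No point was added in $W$, so no burn was created there. ∎

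**Remark 1 (Consequence for [1]).** Take $\epsilon<L^2/C$. Case 1 with $r=n^{-1/24}$ satisfies the hypotheses of the theorem in [1] and violates its conclusion. In the planar case, jittered samples do so for *every* threshold sequence that the theorem allows, since it requires $r=\omega(n^{-1/12})$. By the Borel–Cantelli lemma this happens almost surely. Case 3 shows that no other condition on a vanishing threshold can replace the stated one, in either dimension. Letting $\epsilon\to0$ rules out any constant-factor version.

**Remark 2 (The Step That Fails).** In the third case of its induction, the proof in [1] infers from the clearance of a waypoint that its cost neighborhood is collision-free. Clearance is a Euclidean condition. The cost neighborhood, however, follows the backward coasting arc for a time up to $T_{\max}$, no matter how small $r$ is.

## V. Conclusions

A single convex obstacle can make lazy FMT\* arbitrarily suboptimal under impulsive CWH dynamics, even as the number of samples tends to infinity. The obstruction comes from the parent selection rule. It does not contradict the waypoint theorem of [1], which concerns the existence of good paths in the sample graph. A valid guarantee for this cost must change the connection rule or the neighborhoods, or assume more than clearance and low dispersion.

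The result is asymptotic, and says nothing about the sample counts used in the experiments of [1]. It also concerns the planner analyzed there, without impulse merging or post-processing. We have not settled Halton samples in the non-planar case, or thresholds below the ranges in Cases 1 and 2 for those sample families.

## Appendix: Intermediate Results for the Lower Bound

**Proof of Lemma 1.** Consider one edge, of duration $T$, and let $\xi$ be the state after its first impulse. Both $\xi$ and $e^{AT}\xi$ are within $O(L)$ of $o$. Also
$$e^{AT}\xi-\xi=T\,E(T)A\xi,\qquad E(T)=\int_0^1e^{ATs}\,ds .$$
The eigenvalues of $A$ are $0$ and $\pm i$, so $E(T)$ is invertible for $0\le T\le T_{\max}<2\pi$. Its inverse is bounded, by compactness. The position part of $A\xi$ is the velocity of $\xi$, so $|A\xi|\ge1/2$.

Hence $T=O(L)$, and the whole edge stays within $O(L)$ of $o$. The duration bound for walks follows because $p_1$ ranges over an interval of length $8L$ in $\mathcal X$. ∎

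**Proof of Lemma 2.** Note that $\|\gamma(t)-o\|_\infty\le2L$ for $0\le t\le L$.

(a) By Lemma 1, the walk stays in $\{p_1\le-L/4\}$, so it misses $K$, and it lasts less than $L$. By (5), it stays within $\alpha+6L^2$ of $\gamma(t)$, and hence inside $\mathcal X$.

(b) Suppose the cost is below $\epsilon^3$, and let $t\le10L$ be the time at which $p_1=-\epsilon^2$. By (5), the position is then within $\alpha+20L\epsilon^3\le\epsilon^3/2$ of the position of $\gamma(t)$. Thus $|t-L|=O(\epsilon^2)$, and $|p_\perp|\le\epsilon^3/2+O(\epsilon^4)\le\epsilon^3$. This position lies in $K$, a contradiction.

(c) Let $g=(\ell e_1,\,e_1+3\epsilon e_2)$. Transfer from $x_{\rm init}$ to $e^{-AL/2}g$ in time $L/2$, coast to $g$, and apply the impulse $-3\epsilon e_2$. For the transfer, $\zeta_p=O(L\epsilon)$ and $\zeta_v=O(\epsilon)$, so (3) gives total cost $O(\epsilon)$. By (5), the trajectory stays within $O(\epsilon)$ of $\gamma(t)$. It is therefore interior to $\mathcal X$, and its first leg misses $K$.

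At time $s$ before the end of the second leg,
$$p=\ell e_1-s(e_1+3\epsilon e_2)+O(s^2).$$
If $-\epsilon^2\le p_1\le0$, then $0<s\le3\epsilon^2$, so $|p_2|\ge2\epsilon s>\epsilon|p_1|$. Thus this leg also misses $K$. Compactness gives positive clearance.

(d) Take the shortest final run of edges whose cost is at least $\rho/4$ or whose duration exceeds $2\ell$. It exists because the whole walk lasts more than $2\ell$, and it costs at most $3\rho/8$. On the part of the run within time $2\ell$ of the end,
$$|x-o|\le3\rho/8+O(\ell)\le\rho .$$
Suppose the run lasts more than $2\ell$. Then the position at time $2\ell$ before the end is within $\epsilon\ell/4+2\ell\rho\le\epsilon\ell/2$ of $-\ell e_1$, and so lies in $K$. This is impossible, so the run has all the stated properties. ∎

**Proof of Lemma 3.** Let $b\in\mathcal B(\gamma(t),L\alpha)$ and $0<T\le10L$, and put $R=\sqrt{\alpha^2+(t-T)^2}$. The vector $\zeta=b-\gamma(T)+(\alpha e_2,0)$ satisfies
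$$\zeta_p=(t-T)e_1+\alpha e_2+O(LR),\qquad \zeta_v=O(R).$$
By (3), both $w_1$ and $-w_2$ have the form
$$\frac{(t-T)e_1+\alpha e_2+O(LR)}{T}. \tag{7}$$
The cost is therefore $(2+O(L))R/T$. It diverges as $T\to0$, so the minimum is attained.

Comparing a minimizer with $T=t$ gives $R/T\le(1+O(L))\alpha/t\le2L^2$. Hence $T=(1+O(L^2))t$. It follows that $R=(1+O(L))\alpha$ and $|t-T|=O(\sqrt L\,\alpha)$, which proves the stated estimates. The function $V$ is thus a minimum, over $T\in[t_1/2,10L]$, of functions of $b$ that are uniformly Lipschitz by (3).

For the lower bound on walks we use Lawden's primer vector [8]. Fix any $T\in(0,10L]$, and let $u_i=w_i/|w_i|$ for the two-impulse transfer of that duration. By (7), $|u_1+u_2|=O(L)$. Choose $\mu$ so that
$$\lambda(s)=B^{\mathsf T}e^{A^{\mathsf T}(T-s)}\mu$$
satisfies $\lambda(0)=u_1$ and $\lambda(T)=u_2$. The expansion preceding (3) gives $\mu_v=u_2$ and $\mu_p=O(1/T)$. On $[0,T]$ we therefore have
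$$\lambda=O(1),\qquad \ddot\lambda=O(1/T),\qquad \dot\lambda=(u_2-u_1)/T+O(1).$$
Thus $(|\lambda|^2)''=2|\dot\lambda|^2+2\lambda\cdot\ddot\lambda>0$, and convexity gives $|\lambda|\le1$.

If impulses $f_j$ at times $s_j$ take $x_{\rm init}$ to $b$ in time $T$, then
$$\sum_j|f_j|\ge\sum_j\lambda(s_j)\cdot f_j=\mu\cdot\zeta=|w_1|+|w_2|\ge V(b).$$
Every walk from $x_{\rm init}$ to $b$ has duration in $(0,10L]$, by Lemma 1 and because the two positions differ. ∎

**Proof of Lemma 4.** Put $s=r/8$.

*One impulse.* Fix a base state $(p_0,v_0)\in\mathcal X$ and a unit vector $u=\pm e_2+O(\sqrt L)$. For $|\sigma|\le3L^2$, set
$$v(\sigma)=v_0+\sigma u,\qquad p(\sigma)=p_0+\theta(\sigma v_0+\sigma^2u/2).$$
If $m=3$, let $\nu$ be a unit normal to $v_0$ and $u$. If $m=2$, omit all terms in $\nu$. Let $Q(\sigma)$ consist of the states
$$p=p(\sigma)+\theta s\bigl(\xi_1v(\sigma)+s\xi_2u+s\sqrt\theta\,\xi_3\nu\bigr),\qquad v=v(\sigma)+s\bigl(\xi_4u+\sqrt\theta\,\xi_5\bigr),$$
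where $\xi_1,\dots,\xi_4$ are scalars, $\xi_5$ is a vector orthogonal to $u$, and all $|\xi_i|\le1/20$.

The frame $(v(\sigma),u,\nu)$ is within $O(\sqrt L)$ of an orthonormal frame. Multiplying the side lengths gives (b). For $m=2$, the position set contains a disc of radius of order $\theta s^2$, and the velocity set contains one of order $\sqrt\theta\,s$. This gives (c).

Take $x\in Q(\sigma)$ and $x'\in Q(\sigma')$ with $\Delta=\sigma'-\sigma\ge s$. Choose the duration
$$T=\theta\bigl(\Delta+s(\xi_1'-\xi_1)\bigr)\in[0.9\,\theta\Delta,\ 1.1\,\theta\Delta].$$
Direct substitution gives
$$p'-p=Tv(\sigma)+\theta\bigl[\Delta^2/2+s\Delta\xi_1'+s^2(\xi_2'-\xi_2)\bigr]u+\theta^{3/2}s^2(\xi_3'-\xi_3)\nu .$$
The bracket lies between $0.35\Delta^2$ and $0.65\Delta^2$. Hence $\bar v=v(\sigma)+hu+O(s\sqrt\theta)\nu$, where $\Delta/4\le h\le3\Delta/4$.

Both $\bar v-v$ and $v'-\bar v$ therefore have $u$-component at least $\Delta/5$ and orthogonal component $O(s\sqrt\theta)$. Using $\sqrt{a^2+e^2}\le a+e^2/(2a)$ in (4), we obtain
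$$J(x,x')\le u\cdot(v'-v)+C_0\theta\Delta \tag{8}$$
for a constant $C_0\ge1$.

*Both impulses.* Let $(w_1,T_b,w_2)$ be the minimizer for $V(b)$ of least duration. Set $u_i=w_i/|w_i|$ and $k_i=\lfloor|w_i|/s\rfloor-1$. By Lemma 3, $k_i\ge1$, and by construction $s\le|w_i|-k_is<2s$. Use two families of sets $Q(\sigma)$:

- the first has base $x_{\rm init}$, direction $u_1$, and $\sigma=0,s,\dots,k_1s$;
- the second has base $b$, direction $u_2$, and $\sigma=-k_2s,\dots,-s,0$.

The cells are the sets with $\sigma\ne0$. There are at most $V(b)/s\le1/r$ of them. They lie within $O(L^2)$ of $\gamma([0,L/2])$, and hence in $\mathcal X\cap\{p_1\le-L/4\}$. As waypoints take $x_{\rm init}$, then one sample from each cell in order, and then $b$.

Let $y$ be a waypoint of the first family and $y'$ one of the second, with parameters $\sigma,\sigma'$ and velocities $v,v'$. Put $g=u_1\cdot(v-v_{\rm init})$ and $g'=u_2\cdot(v_b-v')$. Then
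$$y'-e^{AT_b}y=e^{AT_b}B(w_1-gu_1+q)+B(w_2-g'u_2+q')+O(\theta),$$
where $q\perp u_1$, $q'\perp u_2$, and $|q|,|q'|\le s\sqrt\theta$. Both $|w_1|-g$ and $|w_2|-g'$ are at least $s/2$, and $T_b\ge t_1/2$. Applying (3) to the $O(\theta)$ remainder gives
$$J(y,y')\le V(b)-g-g'+C_1\theta,\qquad C_1=O_\epsilon(1). \tag{9}$$

Assign the numbers
$$a(y)=g+C_0\theta\sigma,\qquad a(y')=V(b)-g'+C_0\theta\sigma'+(C_0+C_1)\theta .$$
The pairwise inequalities of Definition 2 follow from (8) within a family. Between families they follow from (9) and $\sigma-\sigma'\le1$.

Finally, set $\Lambda_1=3(C_0+C_1)$. Consecutive waypoints have steering cost at most $1.1s+C_0\theta s$ within a family, and at most $4.1s+C_1\theta$ between families. Both bounds are below $r$, and $a(b)\le V(b)+\Lambda_1\theta$. This proves (a). ∎

**Proof of Lemma 6.** A $\kappa$-burn has at least $k=\lceil\rho/(8\kappa)\rceil$ edges.

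(a) We use a standard property of the Halton sequence, with $H=\prod_{q\in\{2,3,5,7\}}2q$.

**(H)** An axis-parallel box in $\mathcal X$ of relative volume at least $H/n$ contains one of the first $n$ points. One of relative volume at most $1/n$ contains at most $H$ of them.

To see this, call a product of $q$-adic intervals in the four bases an *elementary box*. By the Chinese remainder theorem, an elementary box of relative volume $1/P$ contains exactly the points whose indices lie in one residue class modulo $P$. An interval of length $h$ contains a $q$-adic interval of length at least $h/(2q)$. It is also covered by at most $q+1$ such intervals of length at most $h$. Both claims follow.

Now split the first $k$ edges of a burn into blocks of $H$ consecutive edges. For large $n$, some block lasts at most $4H\ell/k\le32H\ell\kappa/\rho$. Its $H+1$ vertices lie in a box with position sides $O(H\ell\kappa/\rho)$ and velocity sides $O(H\kappa)$. This box has relative volume $O_\epsilon(\ell^2M^4/n)$, which contradicts (H) when $\ell$ is small.

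(b) We use a first-moment count, of the kind familiar from bounds on the number of random points that a regular curve can visit [9].

Fix $x\in\mathcal X$ and $t\le4\ell$. By (5), an edge from $x$ of cost at most $\kappa$ and duration $T\le t$ ends within $2t\kappa$ of $e^{AT}x$ in position, and within $2\kappa$ in velocity. Divide $[0,t]$ into $\lceil1/\kappa\rceil$ equal intervals. On each of them $e^{AT}x$ moves by $O(t\kappa)$. The possible endpoints therefore occupy volume $O(t^m\kappa^{2m-1})$.

Put $\tau=2\ell/k\le16\ell\kappa/\rho$. If the first $k$ edges of a burn have durations $T_i$, then the positive integers $j_i=\lfloor T_i/\tau\rfloor+1$ sum to at most $2k$. There are at most $4^k$ such integer vectors. Each satisfies $\prod j_i\le2^k$, by the arithmetic-geometric mean inequality.

For independent samples, the expected number of $(k+1)$-tuples with distinct indices in a subset of $\mathcal X^{k+1}$ is at most $n^{k+1}$ times its relative volume. Integrating one vertex at a time, the probability that a burn exists is at most
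$$n\,4^k2^{mk}\bigl(O_\epsilon(n\tau^m\kappa^{2m-1})\bigr)^k\le n\bigl(O_\epsilon(\ell^mM^{3m-1})\bigr)^k .$$
For small $\ell$ this is at most $n2^{-k}$. Since $k$ grows as a power of $n$, it is below $n^{-2}$ for large $n$. ∎
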